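# How Often Must the Levels Take Turns? Nearly Tight Bounds for Alternating High-Level and Low-Level Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural way to train a hierarchy of options is to freeze one level while the other learns. Drappo, Metelli and Restelli (2024) do so with logarithmically many phases. Their regret bound contains concentrability coefficients, whose origin they leave open. We determine how far this design can be taken. Let $n$ be the number of state–option–action–stage tuples, and let $d$ bound the number of options started in an episode. For large state spaces, we show that $\sqrt{dn}$ phases are necessary and sufficient, up to logarithmic factors. With fewer phases, every algorithm suffers linear regret, whatever its schedule and its learners. In particular, a logarithmic schedule must pay at least the square root of the concentrability coefficients. With $\tilde O(\sqrt{dn})$ phases, a new algorithm attains the minimax rate of unconstrained reinforcement learning in its leading term, without any coverage assumption. By comparison, freezing the whole policy is known to require a number of phases linear in $n$. For hierarchies with $\ell$ levels, the threshold is $d^{1/\ell}n^{1-1/\ell}$, and the exponent comes from the Loomis–Whitney inequality.

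## 1 Introduction

In Hierarchical Reinforcement Learning (HRL) with options (Sutton et al., 1999), a *high-level* policy selects an option, and the option's *low-level* policy selects actions until it terminates. When both are learned, every update of one level changes the problem faced by the other. Drappo et al. (2024) remove this interference by letting the levels take turns. Their algorithm, HLML, divides $K$ episodes into $O(\log K)$ phases. In each phase one level runs a regret minimizer, and the other is frozen at a deterministic policy.

The regret bound stated for HLML involves two *concentrability coefficients*, $C^H$ and $C^L$, which can be infinite. The authors ask whether these are due to the proof, to the algorithm, or to the problem itself. Behind this lies a more basic question: *how many turns do the levels need?*

Existing results do not answer it. If the whole policy is frozen in each phase, the number of phases is the *switching cost*. For a flat problem with $S$ states, $A$ actions and horizon $H$, the switching cost needed for $\sqrt K$ regret is $\Theta(SAH\log\log K)$ (Qiao et al., 2022). A phase of HLML is much more powerful, since the learning level may try arbitrarily many policies, adaptively. We show that this power is worth a square root.

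**Original Contributions** Suppose, for this summary, that the options divide the actions evenly and that at most $d$ of them start in an episode.

- We prove that, for large $S$, every algorithm with at most $c\sqrt{dSAH}/\log S$ phases has worst-case regret at least $HK/4$, for every $K$. Hence no choice of learners can remove the coefficients from the guarantee of HLML (Section 3).
- We give an algorithm with $\tilde O(\sqrt{dSAH})$ phases whose regret is $\tilde O(\sqrt{H^3SAK})$ plus a lower-order term. Hence the coefficients are the price of having too few phases, and freezing itself does not require them (Section 4).
- We prove both results for any fixed number of levels.

Related works are discussed in Appendix A, and the proofs are in Appendices B–D.

## 2 Problem Formulation

**Options to be learned** We consider a finite-horizon MDP with $S$ states, action set $\mathcal A$, horizon $H$ and a fixed initial state. The reward $r(s,a,h)\in[0,1]$ is known and the transition model $p(\cdot|s,a,h)$ is unknown. There are $O$ options. Option $o$ has a known initiation set, termination function and action set $\mathcal A_o\subseteq\mathcal A$, with $|\mathcal A_o|\le B$. Some option is available whenever one has to be selected.

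The agent learns a deterministic high-level policy $\mu(s,h)$ and deterministic low-level policies $\pi^o(s,h)\in\mathcal A_o$. It observes entire trajectories. The sets $\mathcal A_o$ are those of the sub-MDPs of Drappo et al. (2024). They give the high level its role: if every option had every action, the low level alone could implement any policy.

We assume a known bound $d\le H$ on the number of options started in an episode, and we set
$$n:=SOBH.$$
When the options divide $\mathcal A$ evenly, $n=SAH$.

**Nodes, cells and runs** Decisions are taken at *nodes*. The nodes $(s,h)$ belong to level 2, and the nodes $(s,o,h)$ belong to level 1. A *cell* $x$ is a level-1 node together with an action. It pays $r(x)$ and, before stage $H$, leads to a node of the next stage drawn from an unknown distribution $P_x$. A *run* is a maximal sequence of consecutive level-1 nodes in a trajectory, that is, one execution of an option.

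The same description covers nested options with $\ell\ge2$ levels. A node then records the state, the stage and the stack of running options. A choice at a node of level $i\ge2$ calls a sub-option, and so leads to a known node of level $i-1$ at the same stage. We let $n$ bound the number of cells and the number of nodes of each level, and $d$ bound the number of runs. Thus $d\le H\le n$. Throughout, unnamed constants depend only on $\ell$.

**Regret** A *profile* $z=(z_1,\dots,z_\ell)$ assigns a choice to every node, where $z_i$ is the policy of level $i$. Its *occupancy* $q^z(x)$ is the probability of visiting cell $x$. Its value is $V^z=\sum_xq^z(x)r(x)$, and its gap is $\Delta(z)=\max_{z'}V^{z'}-V^z$. We extend these quantities linearly to measures over profiles. An algorithm that plays $z^1,\dots,z^K$ has regret
$$R(K):=\mathbb E\sum_{k=1}^K\Delta(z^k).$$

**Alternating algorithms** An *$i$-line* is a set of profiles obtained by fixing the policies of all levels except $i$. An *alternating algorithm* proceeds in phases. At the start of a phase it selects a line, and it plays only profiles on that line until the phase ends.

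The lines, the profiles and the lengths of the phases may be random and may depend on all past observations. HLML is an alternating algorithm with $O(\log K)$ phases.

## 3 Lower Bound on the Number of Phases

Consider the following obstacle. The high level selects one of $m$ branches. Within the branch, the low level selects one of $w$ combination locks, each with $\tau$ positions and $B$ possible keys per position. Only one of the $mw$ locks leads onward, and the agent finds out only by opening it.

A low-level phase can open every lock of one branch, but it cannot leave that branch. A high-level phase can visit every branch, but it makes only one attempt in each. The two methods need about $m$ and $wB\tau$ phases respectively, and we show that combining them gains only a constant factor. The state and the running option can encode $mw\approx SO$ locks. Balancing gives $\sqrt{SOB\tau}$ phases, and about $d/\log S$ obstacles with $\tau\approx H/d$ fit in an episode.

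The instances satisfy the structural assumption of Drappo et al. (2024, Assumption 4.1), which asks that option policies that are optimal for their local rewards be optimal for the whole task. Recall also that $C^H$ and $C^L$ are maxima of ratios between the probabilities with which two policies, started at the same point, visit a state–stage pair.

**Theorem 3.1.** *There are absolute constants $c,S_0>0$ with the following property. Let $S\ge S_0$, $O,B\ge2$, $8\log_2S\le d\le H$ and $K\ge1$. For every two-level alternating algorithm with at most*
$$\frac{c}{\log S}\,\min\Big\{\sqrt{dn},\ dSO,\ SBH\Big\}$$
*phases, there is a deterministic MDP on which $R(K)\ge HK/4$. There is also a stochastic MDP with $C^H,C^L\le 8SHK$ on which $R(K)\ge HK/4$. Both satisfy the structural assumption, with known local rewards.*

The minimum equals $\sqrt{dn}$ exactly when
$$S\ge\max\Big\{\frac{Od}{BH},\ \frac{BH}{Od}\Big\}.\tag{1}$$
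In this regime, HLML has linear worst-case regret for all $K$ up to $\exp(\Omega(\sqrt{dn}/\log S))$. Better learners, shared data and better rules for choosing the frozen policy cannot change this. The stochastic instances also limit the possible dependence on the coefficients.

**Corollary 3.2.** *Let $a,\alpha\ge0$ be constants. Suppose that, for all $K\ge3$, an alternating algorithm uses $O(\log^a(nK))$ phases and guarantees*
$$R(K)\le O\big((n\log K)^a\,(C^H+C^L)^\alpha\sqrt K\big)$$
*under the structural assumption. Then $\alpha\ge1/2$.*

With more levels, the choice of the branch can be divided among the upper levels, and the obstacle becomes harder.

**Theorem 3.3.** *For every $\ell\ge2$ there are $c,S_0>0$ with the following property. Let $S\ge S_0$ and $8\log_2S\le d\le H\le dS^{1/(\ell-1)}$. There is an $\ell$-level hierarchy with $n=2^\ell SH$ for which every alternating algorithm with at most $c\,d^{1/\ell}n^{1-1/\ell}/\log S$ phases has $R(K)\ge HK/4$ on some deterministic MDP.*

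## 4 An Algorithm That Matches the Lower Bound

Visiting $n$ cells may require order $n$ different profiles. We show that suitable profiles can always be found on far fewer lines. The reason is that any mixture of profiles has the same occupancy as a mixture in which the levels are *independent*. Under a product distribution, the Loomis–Whitney inequality shows that a set of probability $1/n$ is met by a random line, in some direction, with probability at least $n^{-(1-1/\ell)}$.

A *box* $\Pi$ is the set of profiles obtained by allowing a nonempty subset of the choices at each node. Lines are taken inside the box under consideration. The next two lemmas hold for every box and every kernel, including kernels that lose mass.

Let $q^{\max}(x)=\max_{z\in\Pi}q^z(x)$. A profile *serves* $x$ if $q^z(x)\ge q^{\max}(x)/(2n)$. A line serves $x$ if one of its profiles does.

**Lemma 4.1 (Covering).** *Let $F$ be a nonempty set of cells, and let $t_i$ be the largest number of cells of $F$ served by one $i$-line. Then $t_1\cdots t_\ell\ge|F|/2^{\ell-1}$.*

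**Lemma 4.2 (Sparsification).** *Let $\nu$ be a distribution on $\Pi$, let $\zeta\in(0,1]$, and let $\Gamma:\Pi\to[0,\infty)$ be an affine function of the occupancy. There is a distribution $\nu'$, supported on $O(n^{1-1/\ell}\log(2n)\log(2/\zeta))$ lines, such that $\Gamma(\nu')\le2\Gamma(\nu)$ and*
$$q^{\nu'}(x)\ge\frac{q^\nu(x)}{32\ell}\qquad\text{whenever }q^\nu(x)\ge\zeta.$$

Lemma 4.1 drives exploration. Either one upper-level phase reaches $t$ poorly sampled cells, or $\tilde O(t^{\ell-1})$ level-1 phases reach all of them. The first case can occur only $\tilde O(n/t)$ times. In the second case, level 1 continues exploring past those cells until its option terminates, so the explored region grows by an entire run. This is needed only about $d$ times. Balancing $n/t$ against $dt^{\ell-1}$ gives $d^{1/\ell}n^{1-1/\ell}$.

Let $n,K\ge2$, and let $C_0,C_1$ be sufficiently large constants. We use the parameters
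$$L=C_0\ln(nK),\qquad D=\ell n,\qquad t=\lceil(n/d)^{1/\ell}\rceil,$$
$$\kappa=20DH^2L,\qquad \epsilon(\theta)=108Hdn^3\kappa\theta,\qquad\eta=HDL\,\epsilon(K^{-3/5}).$$
Let $v(x)$ be one plus the number of visits to $x$ so far. Let $\hat P_x$ be the empirical distribution of the next node, chosen arbitrarily if $x$ is unvisited. Hats denote quantities computed under $\hat P$. A kernel $P'$ is *plausible* if
$$\Big|\sqrt{P'_x(y)}-\sqrt{\hat P_x(y)}\Big|\le\sqrt{L/v(x)}\qquad\text{for all }x,y.$$

A transition $(x,y)$ is *known* once it has been observed at least $4H^2L$ times. Let $\tilde q$ be the occupancy under $\hat P$ when the trajectory is killed at the first unknown transition. A profile $z$ is *useful* for $x$ if $\tilde q^z(x)\ge\theta v(x)$. A *burst* plays one profile for $\lceil3L/\theta\rceil$ episodes.

---

**Algorithm 1: Explore$(\Pi,\theta)$**

Serving refers to $\tilde q$, and $F=\{x:\tilde q^{\max}(x)\ge2n\theta v(x)\}$. Each test uses the current data.

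For each *sweep* $j=1,\dots,d+1$:

1. While some $i$-line with $i\ge2$ serves at least $t$ cells of $F$, select $t$ such cells and a serving profile on that line for each. Play these $t$ bursts in one phase.
2. Greedily select a family of 1-lines that together serve all of $F$.
3. Spend one phase on each selected line. While the line contains a profile that is useful for some cell, play a burst of that profile.

---

The main algorithm explores once to discard clearly bad choices, and then explores the remaining ones more accurately. Afterwards it plays mixtures that balance value and coverage, using Lemma 4.2 to fit each mixture into few phases.

---

**Algorithm 2: Learning Along Lines** (stopped after $K$ episodes)

1. Run Explore on all profiles with $\theta=K^{-2/5}$.
2. At each node, keep the choices that are Bellman-optimal for some plausible kernel. Call the resulting box $\Pi$.
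3. Run Explore$(\Pi,K^{-3/5})$.
4. For each *round* $b=1,2,\dots$:
   - Set $T_b=2^b$, $\ \eta_b=\eta+L/T_b$ and $\lambda_b=C_1H\big(\sqrt{L/(nT_b)}+\eta_b\big)$.
   - Find a distribution $\nu$ on $\Pi$ that maximizes $\hat V^\nu+\lambda_b\sum_x\ln(\hat q^\nu(x)+\eta_b)$.
   - Obtain $\nu'$ from Lemma 4.2, with kernel $\hat P$, $\zeta=1/K$ and $\Gamma(z)=\hat\Delta(z):=\max_{z'\in\Pi}\hat V^{z'}-\hat V^z$.
   - Draw $T_b$ independent profiles from $\nu'$ and play them, grouped by line.

If a new phase would exceed the budget in Theorem 4.3, keep the current profile until the end.

---

**Theorem 4.3.** *For every $\ell\ge2$ there is a constant $C$ such that Algorithm 2 uses at most*
$$C\,n^{1-1/\ell}\big(d^{1/\ell}L+L^3\big)$$
*phases and, on every instance, satisfies*
$$R(K)\le CH\sqrt{nKL}+(nL)^CK^{2/5}.$$

For $n=SAH$, the leading term is $\tilde O(\sqrt{H^3SAK})$, the minimax rate of flat reinforcement learning (Azar et al., 2017; Domingues et al., 2021). As a function of $n$, $H$ and $K$, it is optimal up to the logarithm, because flat MDPs are the case $O=1$.

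Together, the theorems describe a threshold. Take the parameters of Theorem 3.1 under condition (1), and let $K$ be a sufficiently large power of $n$. As the number of phases crosses a polylogarithmic window around $\sqrt{dn}$, the best achievable regret falls from order $HK$ to $\tilde O(H\sqrt{nK})$.

The threshold also separates two effects of a hierarchy. Longer options help: one-step options need about $H\sqrt{SA}$ phases, and temporal abstraction divides this by $\sqrt{H/d}$. Additional levels hurt: as $\ell$ grows, the exponent of $n$ approaches that of the switching cost.

## 5 Conclusions

Training an $\ell$-level hierarchy one level at a time takes $\tilde\Theta(d^{1/\ell}n^{1-1/\ell})$ phases when the state space is large. A logarithmic schedule must therefore pay for coverage, while a sufficiently long adaptive schedule need not.

The lower bound concerns deterministic frozen policies, as in HLML, and does not cover a frozen level that keeps randomizing. We make no claim about computational efficiency. The exact logarithmic factors, the best lower-order term, and the threshold outside the stated parameter ranges remain open.

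## A Related Works

Fruit and Lazaric (2017) prove upper and lower regret bounds for pre-trained options. Drappo et al. (2023) first train the options and then the high level, obtaining regret of order $K^{2/3}$. Drappo et al. (2024), the closest work, introduce the repeated alternation studied here. Drappo et al. (2025) and Jonsson et al. (2026) learn both levels under conditions that tie the subproblems to the high-level dynamics. These works study regret or sample complexity. To our knowledge, the number of alternations has not been characterized before.

Switching cost in MDPs was studied by Bai et al. (2019). Qiao et al. (2022) show that sublinear regret needs $\Omega(SAH)$ switches, and that $O(SAH\log\log K)$ switches suffice for $\sqrt K$ regret. Treating each switch as a phase therefore gives a guarantee that is at best linear in $n$. Their lower bound does not transfer, because one phase may contain any number of switches. Huang et al. (2022) count deployments of deterministic or randomized policies. Zhang et al. (2022) attain the minimax leading term with $O(H+\log\log K)$ batches. A batch may randomize at all levels at once, so it need not lie on a line.

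Several of our tools are borrowed. The killed model with multiplicative accuracy follows Qiao et al. (2022), and the use of two exploration passes follows Zhang et al. (2022). Step 2 of Algorithm 2 is action elimination (Even-Dar et al., 2006). The logarithmic objective in step 4 follows ideas from optimal design and inverse-gap weighting (Kiefer and Wolfowitz, 1960; Foster et al., 2021; Levy et al., 2023). For two levels, Lemma 4.1 resembles the product inequality of Erdős and Szekeres (1935). The new ingredients are the obstacle of Section 3, the two lemmas about lines, and the exploration argument that advances one run at a time.

## B Proofs of the Lower Bounds

### B.1 The instances

Set
$$k=\lfloor\log_2(S-1)\rfloor,\qquad\tau=\lfloor H/d\rfloor,\qquad J=\lfloor d/(8k)\rfloor\ge1.$$
There are $2^k\ge S/2$ *live* states, identified with $\{0,1\}^k$, and an absorbing state $\bot$. Any remaining states lead to $\bot$. The initial state is $0^k$. Option $o$ has the private actions $(o,1),\dots,(o,B)$ and can start anywhere. Termination depends only on the stage.

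Fix $j\in\{0,\dots,k\}$. An episode begins with $J$ blocks of $k+\tau+2$ stages each. In each block, the first $j$ options last one stage, and the next option lasts until the block ends. From a live state, the transitions within a block are as follows.

1. At stage $i\le j$, action $(o,a)$ sets bit $i$ of the state to $\mathbb 1\{o=1\}$.
2. At stage $i$ with $j<i\le k$, it sets bit $i$ to $\mathbb 1\{a=1\}$.
3. The state and the running option now form a *lock* $(s,o)$. Each lock has a key in $\{1,\dots,B\}$ for each of the next $\tau$ stages, called its *positions*. Playing the key preserves the state, and any other action leads to $\bot$.
4. At the next stage, one *good* lock leads to $0^k$ and all the others lead to $\bot$.
5. At the last stage, $0^k$ is preserved and every other state leads to $\bot$.

All keys and good locks are drawn uniformly and independently. The blocks take
$$J(k+\tau+2)\le\frac{d}{8k}(3k+\tau)\le H/2$$
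stages and pay nothing. One more option runs for the remaining $H'\ge H/2$ stages. During these stages the state does not change, and $0^k$ pays 1 per stage. At most $J(k+1)+1\le d$ options start in an episode, and the optimal value is $H'$.

A *branch* consists of the first $j$ bits and the long option of a block. There are $m=2^jO$ branches, each with $w=2^{k-j}$ locks. With $g=m$, the episodes that enter a block alive have two properties:

- **(P1)** During a level-1 phase, they all visit the same branch.
- **(P2)** During an upper-level phase, they visit at most $g$ branches, and each branch is always traversed in the same way.

Indeed, the block is always entered at the same node, the dynamics and the frozen policies are deterministic, and level 1 has no influence on the branch.

### B.2 The cost of one block

Let $T_b$ be the number of phases from the first episode that enters block $b$ alive to the first that leaves it alive, counting both ends. Set $T_b=\infty$ if no episode leaves it alive. Define
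$$M:=\min\{m,\ mwB\tau/g\}.$$

**Lemma B.1.** *Under (P1) and (P2), $\Pr(T_b\le T)\le5T/M$ for every integer $T\ge0$.*

*Proof.* Condition on the algorithm's randomness and on all other blocks. This determines the first episode that enters block $b$ alive. If there is none, there is nothing to prove.

Consider the environment in which block $b$ has the same keys but no good lock. Run it for $T$ phases, counted from the phase of that episode. Let $Y$ be the set of locks that are *opened*, meaning that all $\tau$ positions are passed. The two environments produce the same history until the good lock is opened, and $Y$ is independent of the good lock. Hence
$$\Pr(T_b\le T)=\frac{\mathbb E|Y|}{mw}.$$

We bound $\mathbb E|Y|$ in the modified environment. A branch becomes *exposed* when a level-1 phase visits it. By (P1), at most $T$ branches are exposed. A *guess* is the first play of a given action at a given position of a lock, provided that the branch is not yet exposed. A wrong guess leads to $\bot$, so by (P2) there are at most $Tg$ wrong guesses.

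Fix one position of one lock, and condition on all other keys. Let $a_1,\dots,a_e$, with $e\le B$, be the guesses that would be made there if every action were rejected. This list does not depend on the key. The actual guesses follow it until one is right. A right guess therefore occurs with probability $e/B$, while the expected number of wrong guesses is at least
$$\sum_{i=1}^e\frac{B-i}{B}\ge\frac{B-1}{2}\cdot\frac eB.$$
Summing over all positions of all locks, the expected number of right guesses is at most $2Tg/(B-1)\le4Tg/B$.

Every opened lock in a branch that remains unexposed accounts for $\tau$ right guesses. Thus
$$\mathbb E|Y|\le Tw+\frac{4Tg}{B\tau}.$$
Dividing by $mw$ proves the lemma. ∎

### B.3 Proof of Theorem 3.1

Here $M=\min\{2^jO,\ 2^{k-j}B\tau\}$. Optimize over real $j\in[0,k]$ and round to an integer. This gives
$$M\ge\tfrac12\min\big\{\sqrt{2^kOB\tau},\ 2^kO,\ 2^kB\tau\big\}.$$
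For large $S_0$ we have $M\ge80$. Since $2^k\ge S/2$, $\tau\ge H/(2d)$ and $J\ge d/(16k)$, the number of phases in the theorem is at most $JM/160$ for small enough $c$.

**Deterministic instances.** Call block $b$ *quick* if $T_b\le M/40$. By Lemma B.1, this has probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, fewer than $J/2$ blocks are quick. On this event, passing all blocks would take
$$1+\sum_b(T_b-1)>\frac J2\cdot\frac M{80}$$
phases, so no reward is ever collected. The regret, averaged over the instances, is therefore at least $3KH'/4\ge HK/4$. Some instance attains this bound.

**Stochastic instances.** Modify every transition so that, with probability $1/(8HK)$, the next state is drawn uniformly. From any starting point, under any policy, every later state–stage pair then has probability at least $1/(8SHK)$. The decision stages are the same for all policies. Hence $C^H,C^L\le8SHK$.

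With probability at least $7/8$, no uniform jump occurs in the $K$ episodes. Coupling with the deterministic instances bounds the average total reward by $(1/4+1/8)KH'$. The optimal value is at least $7H'/8$. The average regret is thus at least $KH'/2\ge HK/4$.

**The structural assumption.** Give each option the known local reward $\mathbb 1\{s=0^k\}$ at the last stage of each block. The low-level choices have no effect in the one-stage options or in the final option.

For a long option, rule 5 shows that the optimal continuation value depends only on this indicator. It is at least as large from $0^k$ as from $\bot$. Indeed, until the next jump, an agent starting at $0^k$ can copy the options selected from $\bot$, where nothing is earned. Hence every locally optimal option policy is globally optimal, in both families. ∎

### B.4 Proof of Corollary 3.2

Take $O=B=2$, $d=H=S$ and $K=S^b$ for a fixed positive integer $b$. Then $n=4S^2$. For large $S$, the algorithm uses few enough phases for Theorem 3.1 to apply. Therefore
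$$SK/4\le O\big((4S^2\log K)^a(16S^2K)^\alpha\sqrt K\big).$$
Letting $S\to\infty$ gives $1+b/2\le2a+2\alpha+\alpha b$. Letting $b\to\infty$ gives $\alpha\ge1/2$. ∎

### B.5 Proof of Theorem 3.3

Arrange the hierarchy as a complete binary tree, with the top policy at the root. Each of the $2^{\ell-1}$ leaf options has $B=2$ private actions. A primitive action thus identifies the choices of all levels, and we may take $n=2^\ell SH$.

Keep $k,\tau,J$ from Section B.1, and set
$$j=\Big\lfloor\min\Big\{\frac{k}{\ell-1},\ \frac{\log_2(2^k\tau)}{\ell}\Big\}\Big\rfloor,\qquad g=2^j.$$
In the first $(\ell-1)j$ stages of a block, all options last one stage. Assign $j$ of these stages to each upper level. The initiation sets allow an upper level to call its second child only at its own stages, and that choice sets the corresponding bit of the state. Afterwards, the only available stack of options runs until the block ends, and rules 2–5 apply to the remaining stages.

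A branch now consists of the first $(\ell-1)j$ bits. Thus $m=g^{\ell-1}$ and $mw=2^k$. Property (P1) holds as before. Property (P2) holds because, when the other levels are frozen, the $j$ bits of the learning level determine the path.

Since $\tau\le S^{1/(\ell-1)}$, we have
$$\tfrac14(2^k\tau)^{1/\ell}\le g\le(2^k\tau)^{1/\ell}.$$
Hence $M=\Omega((S\tau)^{1-1/\ell})$ and $JM=\Omega(d^{1/\ell}n^{1-1/\ell}/\log S)$. The deterministic argument of Section B.3 completes the proof. ∎

## C Proofs of the Upper Bound

### C.1 Proof of Lemma 4.1

Choose a maximizer of $q^z(x)$ for each $x\in F$, and mix these profiles uniformly. By Lemma D.1, there is a product distribution $\rho$ with $q^\rho(x)\ge q^{\max}(x)/|F|$ for all $x\in F$.

Let $E_x$ be the set of profiles that serve $x$. If $q^{\max}(x)>0$, then $1/|F|\le\rho(E_x)+1/(2n)$. Otherwise $E_x=\Pi$. In both cases $\rho(E_x)\ge1/(2|F|)$.

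Let $a_{i,x}$ be the probability that the $i$-line through $z\sim\rho$ meets $E_x$. Then
$$\prod_it_i\overset{(a)}{\ge}\prod_i\sum_{x\in F}a_{i,x}\overset{(b)}{\ge}\Big(\sum_{x\in F}\prod_ia_{i,x}^{1/\ell}\Big)^\ell\overset{(c)}{\ge}|F|^\ell(2|F|)^{1-\ell}.$$

- (a) The best $i$-line serves at least as many cells as a random one does on average.
- (b) This is Hölder's inequality.
- (c) Lemma D.2 gives $\prod_ia_{i,x}\ge\rho(E_x)^{\ell-1}$. ∎

### C.2 Proof of Lemma 4.2

Write $q=q^\nu$, $X=\{x:q(x)\ge\zeta\}$ and $J=\lceil\log_2(2/\zeta)\rceil$.

**Splitting into bounded pieces.** Start from $\nu_0=\nu$. Suppose that $\nu_j$ has mass $m_j\le2^{-j}$ and occupancy at most $q$. By Lemma D.1, it has the same occupancy as $m_j\rho_j$ for some product distribution $\rho_j$. Define
$$G_j=\{z:\ m_jq^z(x)\le2nq(x)\text{ for all }x\in X\}.$$
Markov's inequality and a union bound give $\rho_j(G_j)\ge1/2$. Let $\sigma_j$ and $\nu_{j+1}$ be the restrictions of $m_j\rho_j$ to $G_j$ and to its complement. Then $\nu_{j+1}$ has mass at most $2^{-j-1}$ and occupancy at most $q$, so the construction continues.

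The measure $\sum_{j<J}\sigma_j+\nu_J$ has the same mass and occupancy as $\nu$. It therefore has the same integral of $\Gamma$. For $x\in X$, set
$$f_{j,x}(z)=\frac{m_jq^z(x)}{q(x)}\mathbb 1\{z\in G_j\}\in[0,2n],\qquad e_{j,x}=\mathbb E_{\rho_j}f_{j,x}.$$
Since $\nu_J$ has mass at most $\zeta/2$, we have $1/2\le\sum_{j<J}e_{j,x}\le1$.

**Lines with bounded averages.** Fix $j$ and $x$, and drop these subscripts. Let $\Theta=(4n)^{1-1/\ell}$. Let $\bar f_i(z)$ be the average of $f$ over the $i$-line through $z$, under the $i$-th factor of $\rho$.

Let $E$ be the set of profiles with $\bar f_i(z)>\Theta$ for every $i$. By Markov's inequality, a random $i$-line meets $E$ with probability at most $e/\Theta$. Lemma D.2 and $e\le1$ give
$$\rho(E)\le(e/\Theta)^{\ell/(\ell-1)}\le\frac{e}{4n}.$$
Thus $\mathbb E[f\mathbb 1_E]\le e/2$, and
$$\sum_i\mathbb E\big[\bar f_i\mathbb 1\{\bar f_i\le\Theta\}\big]=\sum_i\mathbb E\big[f\mathbb 1\{\bar f_i\le\Theta\}\big]\ge e/2.\tag{2}$$

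**Sampling the lines.** For each $j<J$ and each $i$, draw $M=\lceil32\Theta\ln(4n)\rceil$ independent $i$-lines from $\rho_j$. To each line attach the measure $m_j\rho_j(\,\cdot\cap G_j\mid\text{line})/(\ell M)$. Let $\sigma$ be the sum of these measures, so that $\mathbb E\sigma=\sum_{j<J}\sigma_j$.

For $x\in X$, the quantity $\ell Mq^\sigma(x)/q(x)$ is the sum of the sampled line averages. By (2), it dominates a sum of independent variables in $[0,\Theta]$ with total mean at least $M/4$. Chernoff's bound gives
$$\Pr\Big(q^\sigma(x)<\frac{q(x)}{8\ell}\Big)\le\exp\Big(-\frac{M}{32\Theta}\Big)\le\frac1{4n}.$$
By Markov's inequality, each of the events $\sigma(\Pi)>4$ and $\Gamma(\sigma)>4\Gamma(\nu)$ has probability at most $1/4$. Some outcome therefore avoids all these events.

For that outcome, take $\sigma/4$ and put the missing mass on a minimizer of $\Gamma$. The resulting distribution has the required properties and lies on at most $\ell JM+1$ lines. ∎

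### C.3 The good event

Let $V^z(u)$, $V^*(u)$ and $Q^*(u,\cdot)$ be the value functions at node $u$, and let $\mathbb V_x$ be the variance of $V^*$ under $P_x$. For large $C_0$, the following statements hold at all times with probability at least $1-1/K$.

- **(E1)** The true kernel is plausible.
- **(E2)** For every cell, $|(\hat P_x-P_x)V^*|\le\sqrt{L\mathbb V_x/v(x)}+HL/v(x)$.
- **(E3)** In every completed burst or round, each cell whose conditionally expected number of visits is at least $L$ receives at least half that expected number.

For (E1), the mean $\hat p$ of $s$ Bernoulli$(p)$ samples satisfies $\Pr(\mathrm{kl}(\hat p,p)>u)\le2e^{-su}$, and $\mathrm{kl}(\hat p,p)\ge(\sqrt{\hat p}-\sqrt p)^2$. Statement (E2) is Bernstein's inequality. Both are trivial for unvisited cells. Statement (E3) is Chernoff's bound, since the episodes of a burst or round are conditionally i.i.d. before they are reordered. A union bound over $O(nDK)$ events finishes the argument.

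Failure of these statements contributes at most $H$ to the regret. Each step below uses them only up to the time at which it is applied.

Fix a time, and let $\mathcal K$ be the set of known transitions. Let $q^z_{\mathcal K}(x)$ be the true probability of reaching $x$ using only transitions in $\mathcal K$. For a known transition, (E1) places $P_x(y)/\hat P_x(y)$ between $(1-\frac1{2H})^2$ and $(1+\frac1{2H})^2$. A path to a cell has at most $H-1$ transitions, so
$$\tilde q^z(x)/3\le q^z_{\mathcal K}(x)\le3\tilde q^z(x).\tag{3}$$
For an unknown transition, (E1) gives $P_x(y)\le2\hat P_x(y)+2L/v(x)\le20H^2L/v(x)$. There are at most $D$ nodes, so
$$P_x\big(\{y:(x,y)\notin\mathcal K\}\big)\le\kappa/v(x).\tag{4}$$

### C.4 Analysis of Explore

**Lemma C.1.** *Let $1/K\le\theta\le1$. On the good event, Explore$(\Pi,\theta)$ uses $O(nL^2/\theta)$ episodes and $O(d^{1/\ell}n^{1-1/\ell}L)$ phases. Once it finishes,*
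$$\sum_x\frac{q^z(x)}{v(x)}\le\epsilon(\theta)\qquad\text{for all }z\in\Pi.$$

*Proof.* **Episodes and phases.** Charge each burst to a cell for which its profile was useful when selected. In step 1, use the selected cell, which is possible because a profile serving a cell of $F$ is useful for it.

At selection time, $v(x)\le1/\theta$. By (3), the burst has at least $Lv(x)$ expected visits to $x$. By (E3), $v(x)$ doubles before $x$ is charged again. Hence there are at most $n(1+\log_2(1/\theta))=O(nL)$ bursts. This bounds the number of episodes, and shows that step 1 uses $O(nL/t)$ phases in total.

At step 2, no upper-level line serves $t$ cells of $F$. By Lemma 4.1, every nonempty $F'\subseteq F$ has a 1-line that serves at least $|F'|/(2t)^{\ell-1}$ of its cells. The greedy family therefore has at most $1+(2t)^{\ell-1}\ln n$ lines. The total number of phases is $O((n/t+dt^{\ell-1})L)$, as claimed.

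**The effect of one sweep.** Let $\mathcal K$, $v$ and $F$ refer to step 2 of a sweep. Let $\mathcal K^+$ and $v^+$ refer to the end of that sweep.

When a line is finished in step 3, none of its profiles is useful. Apply (3) and (4) at that moment, and recall that counts and known sets only grow. For every profile $z$ on a selected line, we obtain
$$q^z_{\mathcal K}(x)\le3\theta v^+(x)\ \text{ for all }x,\qquad\Pr\nolimits_z(\text{some transition is outside }\mathcal K^+)\le3n\kappa\theta.\tag{5}$$
The second bound follows by summing over the cell at which the first then-unknown transition occurs.

Each $x\in F$ is served by a profile $z^x$ on a selected line. By (3), every $z\in\Pi$ satisfies
$$q^z_{\mathcal K}(x)\le\begin{cases}18n\,q_{\mathcal K}^{z^x}(x)&\text{if }x\in F,\\ 6n\theta v(x)&\text{if }x\notin F.\end{cases}\tag{6}$$

**Each sweep gains one run.** We assign the transition out of a cell to the run containing that cell. Let $\phi_j$ be the largest probability, over $z\in\Pi$, that the first $j$ runs contain a transition that is unknown at the end of sweep $j$. Set $\phi_0=0$. We claim that
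$$\phi_j\le\phi_{j-1}+54n^3\kappa\theta.\tag{7}$$

Consider sweep $j$, a profile $z$, and a trajectory whose first $j$ runs leave $\mathcal K^+$. Look at its first transition outside $\mathcal K$. The probability that this transition belongs to the first $j-1$ runs is at most $\phi_{j-1}$. Otherwise it starts at a cell $x$ of run $j$, and the same run leaves $\mathcal K^+$ at or after $x$.

For a given $x$, the latter event has probability at most $q^z_{\mathcal K}(x)\,g_x(z)$. Here $g_x(z)$ is the probability, starting from $x$, that the first transition is outside $\mathcal K$ and that the current run leaves $\mathcal K^+$. There are two cases.

- If $x\notin F$, then (4) and (6) bound the product by $6n\kappa\theta$.
- If $x\in F$, observe that $g_x(z)$ depends only on the level-1 choices at stages after that of $x$. Copy these choices from $z$ into $z^x$. The new profile lies on the same 1-line as $z^x$, and it has the same probability of reaching $x$ within $\mathcal K$. Thus (5) gives $q^{z^x}_{\mathcal K}(x)g_x(z)\le3n\kappa\theta$. By (6), the product is at most $54n^2\kappa\theta$.

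Summing over the cells proves (7).

**The last sweep.** An episode has at most $d$ runs. In sweep $d+1$, every profile therefore leaves $\mathcal K$ with probability at most $\phi_d\le54dn^3\kappa\theta$. By (5) and (6), $q^z_{\mathcal K}(x)\le54n\theta v^+(x)$ for every $z\in\Pi$ and every $x$. A trajectory contains $H$ cells, so
$$\sum_x\frac{q^z(x)}{v^+(x)}\le54n^2\theta+H\phi_d\le\epsilon(\theta).\qquad∎$$

### C.5 Regret of steps 1–3

By Lemma C.1, step 1 of Algorithm 2 costs $O(HnL^2K^{2/5})$. By (E1), the box $\Pi$ of step 2 contains an optimal profile. We show that all of its profiles are nearly optimal.

Write $\epsilon_1=\epsilon(K^{-2/5})$. Let $W(u)$ be the largest expected sum of $1/v(x)$ that a profile can collect from node $u$ onward. We may follow any profile $z$ at the nodes preceding $u$ in a topological order, and a maximizer from $u$ on. Lemma C.1 therefore gives
$$\Pr\nolimits_z(\text{visit }u)\,W(u)\le\epsilon_1.$$

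A plausible kernel $P'$ satisfies $\|\sqrt{P'_x}-\sqrt{P_x}\|_2^2\le4DL/v(x)$. Apply Lemma D.3 to the return divided by $H$. It shows that the values at $u$ of any profile under $P$ and $P'$ differ by at most $4H\sqrt{HDL\,W(u)}$.

A choice $a$ kept at $u$ is made by a profile that is optimal from $u$ under some plausible kernel. Hence
$$V^*(u)-Q^*(u,a)\le8H\sqrt{HDL\,W(u)}.$$
For every $z\in\Pi$, it follows that
$$\Delta(z)=\sum_u\Pr\nolimits_z(\text{visit }u)\big(V^*(u)-Q^*(u,z(u))\big)\le8DH\sqrt{HDL\epsilon_1}\le(nL)^{O(1)}K^{-1/5}.$$
Step 3 lasts $O(nL^2K^{3/5})$ episodes. Steps 1–3 thus cost at most $(nL)^{O(1)}K^{2/5}$.

### C.6 Accuracy during step 4

Let $\delta_x=\|\sqrt{\hat P_x}-\sqrt{P_x}\|_2$. At any time after step 3, statement (E1) and Lemmas C.1 and D.3 give, for all $z\in\Pi$ and all $x$,
$$H\sum_{x'}q^z(x')\delta_{x'}^2\le\eta,\qquad q^z(x)\le2\hat q^z(x)+2\eta,\qquad\hat q^z(x)\le2q^z(x)+2\eta.\tag{8}$$

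**Lemma C.2.** *On the good event, at the start of round $b$,*
$$|\hat V^z-V^z|\le\Delta(z)/4+n\lambda_b\qquad\text{for all }z\in\Pi.\tag{9}$$
*Moreover, the distribution played in round $b$ satisfies $\Delta(\nu')\le6n\lambda_b$.*

*Proof.* We use induction on $b$. Inequality (9) holds for $b=1$, since $n\lambda_1\ge H$. Assume it for $b$, and write $T=T_b$ and $\lambda=\lambda_b$. Since $\Pi$ contains an optimal profile, (9) implies
$$\hat\Delta(z)\le\tfrac54\Delta(z)+2n\lambda,\qquad\Delta(z)\le\tfrac43\big(\hat\Delta(z)+2n\lambda\big).\tag{10}$$

**The chosen distribution.** The derivative of the objective at $\nu$, in the direction of any $z\in\Pi$, is nonpositive. Rearranging gives
$$\lambda\sum_x\frac{\hat q^z(x)+\eta_b}{\hat q^\nu(x)+\eta_b}\le n\lambda+\hat\Delta(z)-\hat\Delta(\nu).\tag{11}$$
Taking $z$ with $\hat\Delta(z)=0$ shows that $\hat\Delta(\nu)\le n\lambda$. Hence $\hat\Delta(\nu')\le2n\lambda$, and (10) gives $\Delta(\nu')\le6n\lambda$.

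Now fix $z\in\Pi$, and put $G=\sum_xq^z(x)/(\hat q^\nu(x)+\eta_b)$. By (8), (10) and (11),
$$\lambda(n+G)\le7n\lambda+3\Delta(z).\tag{12}$$

Call $x$ *frequent* if $\hat q^\nu(x)\ge128\ell\eta_b$. Since $\eta_b\ge1/K$, Lemma 4.2 applies to frequent cells. With (8), it gives
$$q^{\nu'}(x)\ge\frac{\hat q^\nu(x)}{64\ell}-\eta\ge\frac{\hat q^\nu(x)}{128\ell}\ge\frac LT.$$
Let a superscript $+$ denote quantities at the end of the round. By (E3), every frequent cell satisfies
$$v^+(x)\ge\frac{T(\hat q^\nu(x)+\eta_b)}{512\ell}.\tag{13}$$

**The new estimate.** Put $\psi(u)=V^*(u)-V^z(u)$. The value-difference identity expresses $\hat V^{+,z}-V^z$ as $\sum_x\hat q^{+,z}(x)(\hat P_x^+-P_x)V^z$. With (8), this yields
$$|\hat V^{+,z}-V^z|\le2\underbrace{\sum_xq^z(x)\,|(\hat P^+_x-P_x)V^*|}_{I_1}+2\underbrace{\sum_xq^z(x)\,|(\hat P^+_x-P_x)\psi|}_{I_2}+2nH\eta.$$

For a constant $C_2$ that does not depend on $C_1$,
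$$I_1\overset{(a)}{\le}C_2H\Big(\sqrt{LG/T}+\eta_bG\Big)\overset{(b)}{\le}\frac{C_2}{C_1}\lambda(n+G)\overset{(c)}{\le}\frac{C_2}{C_1}\big(7n\lambda+3\Delta(z)\big).$$

- (a) For frequent cells, use (E2), (13), Cauchy–Schwarz, Lemma D.4 and $L/T\le\eta_b$. The other cells have total occupancy at most $(128\ell+1)\eta_bG$, and each has error at most $H$.
- (b) Use $\sqrt G\le(n+G)/\sqrt n$ and the definition of $\lambda$.
- (c) This is (12).

For the second sum,
$$I_2\overset{(d)}{\le}\sum_xq^z(x)\Big(2\delta^+_x\sqrt{P_x\psi^2}+H(\delta_x^+)^2\Big)\overset{(e)}{\le}2\sqrt{H\eta\Delta(z)}+\eta\le\frac{\Delta(z)}{16}+17H\eta.$$

- (d) Write $\hat p-p=2\sqrt p(\sqrt{\hat p}-\sqrt p)+(\sqrt{\hat p}-\sqrt p)^2$ and apply Cauchy–Schwarz.
- (e) Use Cauchy–Schwarz again, together with (8) and Lemma D.4.

Finally, $H\eta\le\lambda/C_1$. For large $C_1$, the total error is at most $\Delta(z)/4+n\lambda_b/2$. Since $\lambda_{b+1}\ge\lambda_b/2$, this proves (9) for $b+1$. ∎

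### C.7 Proof of Theorem 4.3

There are $O(L)$ rounds, and each round that starts has $T_b\le K+2$. If the good event has not failed before round $b$, Lemma C.2 bounds the conditional expected regret of that round by $6T_bn\lambda_b$. This also holds for a truncated round, because gaps are nonnegative. Summing,
$$\sum_b6T_bn\lambda_b=O\big(H\sqrt{nKL}+nH\eta K+nHL^2\big).$$
Since $\eta\le(nL)^{O(1)}K^{-3/5}$, adding the costs from Sections C.3 and C.5 gives the regret bound.

The two calls to Explore use $O(d^{1/\ell}n^{1-1/\ell}L)$ phases. By Lemma 4.2, each round uses $O(n^{1-1/\ell}L^2)$ phases. For large $C$, the budget is therefore never exceeded on the good event. Outside that event, the algorithm enforces it. ∎

## D Useful Lemmas

The facts in this section are standard. The first combines arguments of Derman and Strauch (1966) and Kuhn (1953).

**Lemma D.1.** *For every kernel, possibly losing mass, and every distribution $\nu$ on a box, there is a distribution $\rho$ on the box with independent levels and $q^\rho=q^\nu$.*

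*Proof.* At each node $u$, randomize according to the conditional law, under $\nu$, of the choice at $u$ given that $u$ is visited. If $u$ is never visited, use any allowed choice. By induction in topological order, every node–choice pair is visited with the same probability as under $\nu$.

No node is visited twice, so all these choices can be drawn independently before the episode. Different levels own different nodes, so their policies are independent. ∎

**Lemma D.2 (Loomis and Whitney, 1949; Finner, 1992).** *Let $\rho$ be a product distribution on a finite set $\Pi_1\times\dots\times\Pi_\ell$, and let $E$ be a subset. Let $a_i$ be the probability that the $i$-line through $z\sim\rho$ meets $E$. Then $\rho(E)^{\ell-1}\le a_1\cdots a_\ell$.*

**Lemma D.3.** *Fix a profile $z$, a starting node and two kernels $P,P'$. Let $q^z$ be the occupancy under $P$ from that node. For every function $f$ of the trajectory with values in $[0,1]$,*
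$$\Big(\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_{P'}f}\Big)^2\le H\sum_xq^z(x)\,\big\|\sqrt{P_x}-\sqrt{P'_x}\big\|_2^2.$$

*Proof.* Let $\mathbb P_h$ be the law of the trajectory when $P$ is used before stage $h$ and $P'$ is used from stage $h$ on. Summing over trajectories gives
$$\big\|\sqrt{\mathbb P_{h+1}}-\sqrt{\mathbb P_h}\big\|_2^2=\sum_{x\text{ at stage }h}q^z(x)\big\|\sqrt{P_x}-\sqrt{P'_x}\big\|_2^2.$$
By the triangle inequality and $0\le f\le1$,
$$\Big|\sqrt{\mathbb E_Pf}-\sqrt{\mathbb E_{P'}f}\Big|\le\sum_{h<H}\big\|\sqrt{\mathbb P_{h+1}}-\sqrt{\mathbb P_h}\big\|_2.$$
Cauchy–Schwarz concludes the proof. ∎

**Lemma D.4.** *For every profile $z$, with $\psi(u)=V^*(u)-V^z(u)$,*
$$\sum_xq^z(x)\mathbb V_x\le3H^2,\qquad\sum_xq^z(x)P_x\psi^2\le H^2\Delta(z).$$

*Proof.* Let $u_h$ be the first node visited at stage $h$, and let all values be zero after stage $H$. Let $Y_h\in[0,H]$ be the reward collected before stage $h$ plus $V^*(u_h)$. Given the history up to $u_h$, the mean of $Y_{h+1}$ is $Y_h-\gamma_h$, where $\gamma_h\ge0$ and $\sum_h\mathbb E\gamma_h=\Delta(z)\le H$.

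The expected conditional variance of $Y_{h+1}$ is at most $\mathbb EY_{h+1}^2-\mathbb EY_h^2+2H\,\mathbb E\gamma_h$. Summing over $h$ gives the first bound. For the second, use $\psi^2\le H\psi$ and $\mathbb E\psi(u_{h+1})=\sum_{h'>h}\mathbb E\gamma_{h'}\le\Delta(z)$. ∎
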